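# The Exact Error Rate and Sparsity Threshold of the Joint Embedding of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint embedding of Wang, Arroyo, Vogelstein and Priebe fits $d$ shared rank one matrices to $m$ graphs on $n$ vertices by least squares. Its authors bound the error for $d=1$ and $m\to\infty$, by a quantity of order $1/(n\rho)$ at edge density $\rho$. We determine the order of the error for every fixed $d$ and finite $m$. For well-conditioned models, whose components need not be orthogonal or linearly independent, the worst-case error has order $(mn\rho)^{-1/2}+(n^2\rho)^{-1}$ above an explicit sparsity threshold. Below a constant multiple of that threshold, the embedding fails for every such model. For $d=1$ we obtain a formula for the asymptotic bias. We also show that a modified embedding removes the bias and attains the minimax rate $(mn\rho)^{-1/2}$.

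## 1 Introduction

Samples of graphs on a common vertex set occur in brain imaging, in communication data and in many other areas. Their analysis usually begins with dimension reduction. The joint embedding of Wang et al. [1] represents every graph as a combination of the same rank one matrices $h_1h_1^T,\dots,h_dh_d^T$. In this paper we ask how accurately it recovers the vectors $h_k$, and how sparse the graphs may be.

The main result of [1] (Theorems 4.1 and 4.2 there) concerns $d=1$, with random loadings $\lambda_i$. As $m\to\infty$, the estimate approaches the set of population minimizers, and each such minimizer $h'$ satisfies
$$\|h'-h_1\|\le \frac{2\,\mathbb E\lambda_i}{\mathbb E\lambda_i^2\,(h_1^Th')^2}.\tag{1}$$
The right side involves $h'$, so (1) does not exclude a minimizer orthogonal to $h_1$. Uniqueness of $h'$ is left open outside the Erdős–Rényi model.

Three lines of later work are closest to ours. First, Weylandt and Michailidis [2] give finite-sample bounds for a single-factor version of the problem with sub-Gaussian noise. At a fixed signal strength per graph, their bound on the component does not decrease with $m$. Second, Agterberg [3] obtains optimal rates for least squares in the common subspace model of [4]. He assumes sub-Gaussian noise of constant variance and $m\le n^2$, and leaves heteroskedastic noise open. Third, there are bias-adjusted spectral estimators. Lei and Lin [5] require $\sqrt m\,n\rho\gtrsim\sqrt{\log(m+n)}$. Xie [6] requires $\sqrt m\,n\rho\gg\log n$ and $m$ polynomial in $n$, and obtains the error $\log n/(\sqrt m\,n\rho)+\sqrt{\log n/(mn\rho)}$. These spectral methods run in polynomial time and apply beyond our model, but they estimate only the span of the $h_k$.

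We give matching upper and lower bounds for the joint embedding itself under Bernoulli noise. They hold for the individual components, with no upper limit on $m$. The error has no logarithmic factor, and for $m\asymp n^a$ with $0<a<2$ neither does the threshold.

Parts of this picture have precedents. For one graph, the competition between the signal and the largest degree is described in [7], and bias due to unequal variances is studied in [8]. Existence of best low rank tensor approximations under small noise is proved in [9]. Sharp norm bounds for sparse random tensors appear in [10], [11], [12]. We prove the version that we need and do not claim it as new.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 works out examples. The proofs are in the appendix.

## 2 Setting

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices, $n\ge2$, with the Frobenius inner product. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $X\otimes Y$ for the operator $Z\mapsto\langle Y,Z\rangle X$ on $\mathbb S$. The *edge basis* is the orthonormal basis formed by the matrices $\mathbf e_s\mathbf e_s^T$ and $(\mathbf e_s\mathbf e_t^T+\mathbf e_t\mathbf e_s^T)/\sqrt2$, $s<t$.

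**Definition.** Multiple Random Eigen Graphs (MREG) [1]. Let $H=[h_1,\dots,h_d]$ have unit columns, with the matrices $h_kh_k^T$ linearly independent. Let $P_i=\sum_k\lambda_i[k]h_kh_k^T$ have entries in $[0,1]$, for $i=1,\dots,m$. The loadings $\lambda_i\in\mathbb R^d$ are either fixed or i.i.d. Given the loadings, the entries $A_i[s,t]$, $s\le t$, of the adjacency matrices are independent Bernoulli variables with means $P_i[s,t]$.

For an $n\times d$ matrix $G$ with unit columns $g_k$, let $\Pi_G$ be the orthogonal projection of $\mathbb S$ onto $\mathcal V_G=\operatorname{span}\{g_kg_k^T\}$. Put $\Pi=\Pi_H$ and $\Pi^\perp=I-\Pi$. We measure the error in the subspace and in the components by
$$\eta(G)=\big(d-\operatorname{tr}\Pi_G\Pi\big)^{1/2},\qquad \delta(G)=\min_O\|GO-H\|\le\sqrt{2d},$$
where $O$ ranges over signed permutation matrices.

The components can be recovered from $\mathcal V_H$ when it contains no other rank one matrices. The following condition makes this quantitative.

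**Definition.** Stability. For $\kappa\ge1$, $H$ is *$\kappa$-stable* if, for all $a\in\mathbb R^d$ and all unit vectors $g$,
$$\|a\|\le\kappa\Big\|\sum_ka_kh_kh_k^T\Big\|,\qquad \min_{k,\pm}\|g\pm h_k\|\le\kappa\,\|\Pi^\perp gg^T\|.\tag{2}$$

Orthonormal components are $\sqrt2$-stable, since then $\|\Pi^\perp gg^T\|^2=1-\sum_k(g^Th_k)^4\ge1-\max_k|g^Th_k|$. This covers $d=1$. More generally, stability follows from the uniqueness condition of [13], [14].

**Theorem 2.1.** *Suppose that the Gram matrix of the matrices $(h_k\wedge h_l)(h_k\wedge h_l)^T$, $k<l$, has smallest eigenvalue $\tau^2>0$. Then $H$ is $2(1+d^{3/2}/\tau)$-stable. If $H$ has full column rank, then $\tau\ge\sigma_{\min}(H)^4$.*

The condition also allows dependent components, such as four vectors in general position in a three-dimensional subspace.

Define
$$M=\frac1m\sum_iA_i\otimes A_i,\qquad \Sigma=\frac1m\sum_i\mathbb E(P_i\otimes P_i),\qquad V[s,t]=\frac1m\sum_i\mathbb E\big(P_i[s,t](1-P_i[s,t])\big).$$
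Then $\mathbb EM=\Sigma+\mathcal D$, where $\mathcal D$ is diagonal in the edge basis, with entries $V[s,s]$ and $2V[s,t]$.

**Definition.** Well-conditioned models. For $0<\rho\le1$, the class $\mathcal M=\mathcal M(n,m,\rho,d,\kappa)$ consists of the MREG models with fixed loadings such that $H$ is $\kappa$-stable, all $P_i[s,t]\le\rho$, and $\Sigma\succeq(n\rho/\kappa)^2\,\Pi$.

Since $\operatorname{tr}\Sigma\le(n\rho)^2$, the last condition says that every direction of $\mathcal V_H$ carries a fixed fraction of the largest possible signal.

## 3 Joint Embedding

### 3.1 The Least Squares Estimator

The joint embedding minimizes $\sum_i\|A_i-\sum_k\lambda_i[k]g_kg_k^T\|^2$ over the loadings and the unit vectors $g_k$. For a self-adjoint operator $W$ on $\mathbb S$, put
$$\Phi_W(G)=\operatorname{tr}(\Pi_GW).$$
Minimizing over the loadings leaves $m(\operatorname{tr}M-\Phi_M(G))$. Thus the joint embedding $\hat H$ is a maximizer of $\Phi_M$, and a population minimizer in the sense of [1] is a maximizer of $\Phi_{\Sigma+\mathcal D}$.

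Ties may be broken arbitrarily. For $d\ge2$ a maximizer may not exist. In that case we charge the largest possible loss, $\delta(\hat H)=\sqrt{2d}$.

### 3.2 A Variation

The bias of $\hat H$ comes from the diagonal operator $\mathcal D$. To remove it we borrow the diagonal imputation of heteroskedastic PCA [15], applied to edges in place of vertices.

Put $M_0=M$. Given $M_j$, let $\hat H_j$ maximize $\Phi_{M_j}$, and write $\Pi_j=\Pi_{\hat H_j}$. Form $M_{j+1}$ by replacing the diagonal of $M$ in the edge basis with that of $\Pi_jM_j\Pi_j$. If some maximizer does not exist, we again charge $\sqrt{2d}$.

## 4 Theoretical Results

The first theorem concerns the regime of [1], with $n$ fixed and $m\to\infty$.

**Theorem 4.1.** *Let the loadings be i.i.d. with $\mathbb E\lambda_i\lambda_i^T$ nonsingular. Let $\sigma^2$ be the smallest eigenvalue of $\Sigma$ on $\mathcal V_H$, and let $\omega=\|\mathcal D\|_{\rm op}$.*

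*(a) Every population minimizer $H'$ satisfies $\eta(H')\le\sqrt d\,\omega/\sigma^2$. Almost surely, the same bound holds for $\limsup_m\eta(G_m)$ whenever $\Phi_M(G_m)\ge\Phi_M(H)$ for all $m$. For $d=1$, with the sign chosen so that $h_1^Th'\ge0$,*
$$\|h'-h_1\|\le\frac{\sqrt2\,\omega}{\mathbb E\lambda_i^2}\le\sqrt2\,\min\{1,2\|h_1\|_\infty^2\}\,\frac{\mathbb E\lambda_i}{\mathbb E\lambda_i^2}.\tag{3}$$

*(b) Let $d=1$, and put*
$$b[t]=h_1[t]\Big(2\sum_sV[s,t]h_1[s]^2-V[t,t]h_1[t]^2\Big),\qquad b^*=\sigma^{-2}(I-h_1h_1^T)b.\tag{4}$$
*There are absolute constants $c,C>0$ such that, if $\omega\le c\sigma^2$, then $h'$ is unique up to sign and*
$$\|h'-h_1-b^*\|\le C\,\frac{\omega}{\sigma^2}\,\|b^*\|.$$

The bound (3) is smaller than (1) for every model, and its right side does not involve $h'$. When $\|h_1\|_\infty^2\asymp1/n$, it gains a factor of order $n$. Part (b) identifies the bias vector up to a small relative error.

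The main theorem is nonasymptotic. From now on we assume
$$n^2\rho\ge1,\qquad mn\rho\ge1.\tag{5}$$
Up to constants, this asks for one expected edge per graph, and one expected edge per vertex in the whole sample. Put
$$N=m+n,\qquad \epsilon=\frac1{\sqrt{mn\rho}}+\frac1{n^2\rho},\qquad \ell=\frac{\log N}{\log\big(e+\frac{\log N}{N\rho}\big)}.$$
The positive constants $c$ and $C$ depend only on $d$ and $\kappa$.

**Theorem 4.2.** *(a) Suppose that $mn^2\rho^2\ge C\ell$. For every model in $\mathcal M$,*
$$\mathbb E\,\delta(\hat H)^2\le C\epsilon^2.$$
*If also $\epsilon\le c$, there is an event $\Omega$ of probability at least $1-N^{-2}$ on which $\hat H$ exists and is unique up to order and signs. With the matching order, the fitted loadings satisfy $\mathbb E\big[1_\Omega\, m^{-1}\sum_i\|\hat\lambda_i-\lambda_i\|^2\big]\le C\rho(1+n/m)$.*

*(b) Suppose that $mn^2\rho^2\le c\ell$. For every model in $\mathcal M$, with probability at least $0.9$, every $G$ with $\delta(G)\le c$ has $\Phi_M(G)<\frac12\sup\Phi_M$. In particular, $\delta(\hat H)\ge c$.*

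*(c) Suppose that $n\ge20d$, $m\ge d$ and $\kappa\ge23d^{3/2}$. Every estimator $\tilde H$ satisfies $\sup_{\mathcal M}\mathbb E\,\delta(\tilde H)^2\ge c/(mn\rho)$. If $mn^2\rho^2\ge C\ell$, the joint embedding satisfies*
$$\sup_{\mathcal M}\mathbb E\,\delta(\hat H)^2\ge c\epsilon^2.$$

Thus neither term of $\epsilon$ can be improved, and the condition in (a) is necessary up to a constant. The failure in (b) has two causes: a vertex of unusually high degree in one graph, or an edge that recurs in unusually many graphs. Either one gives a better least squares fit than the true components.

Above the threshold, the joint embedding has the optimal rate exactly when $m\lesssim n^3\rho$. For larger $m$ the bias dominates. The variation of Section 3.2 removes this restriction.

**Theorem 4.3.** *Suppose that $mn^2\rho^2\ge C\ell$ and $n^2\rho\ge C$. For every model in $\mathcal M$ and every $j\ge\log_2N$,*
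$$\mathbb E\,\delta(\hat H_j)^2\le\frac C{mn\rho}.$$

By Theorem 4.2(c), this rate is minimax. For fixed $n$ and $\rho$ with $n^2\rho\ge C$, the components are therefore estimated at rate $m^{-1/2}$, although the number of unknown loadings grows with $m$.

## 5 Examples

**Erdős–Rényi graphs.** For $n=100$ and edge probability $0.5$, it is deduced in [1] that $\|h'-h_1\|\in[0,0.04]\cup[1.28,1.52]$. Here $\omega=1/2$ and $\sigma^2=2500$, so (3) gives $\|h'-h_1\|<0.0003$.

**The threshold.** Solving $mn^2\rho^2\asymp\ell$ gives the following critical degrees.

| Number of graphs | Order of the critical $n\rho$ |
|---|---|
| $m$ bounded | $\sqrt{\log n/\log\log n}$ |
| $m\asymp n^a$, with $0<a<2$ fixed | $m^{-1/2}$ |
| $m\asymp n^2$ | $m^{-1/2}\sqrt{\log n/\log\log n}$ |

The first row agrees with the scale in [7]. The logarithm disappears in the second row, and returns in the third because of recurring edges. Once $m$ exceeds a large multiple of $n^2\log n$, the condition in Theorem 4.2(a) follows from (5).

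**Below the threshold.** The threshold is a property of least squares. For $d=1$, the vector $\sum_iA_i\mathbf 1$ has mean proportional to $h_1$, with squared norm at least $m^2n^3\rho^2/\kappa^4$. Its total variance is at most $mn^2\rho$. Its direction is therefore consistent whenever $mn\rho\to\infty$, which includes much of the region where the joint embedding fails.

## 6 Conclusion

We have determined, up to constants, the worst-case error of the joint embedding and the density at which it breaks down, and we have shown how to remove its bias. Like the theorems of [1], our results concern global optimizers. They do not show that the greedy algorithm of [1] finds one. We have not determined the best dependence on $d$ and $\kappa$, or the exact constant in the threshold.

## Appendix A

Constants may change from line to line. We use the following fact for unit vectors $g,h$:
$$\min_\pm\|g\pm h\|^2\le2\big(1-(g^Th)^4\big)=2\min_a\|gg^T-ahh^T\|^2.\tag{6}$$

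### Proof of Theorem 2.1

Let $X=\sum_ka_kh_kh_k^T$. Relabel so that $|a_1|$ is largest, and put $a'=(a_2,\dots,a_d)$. By the Cauchy–Binet formula,
$$\wedge^2X=\sum_{k<l}a_ka_l(h_k\wedge h_l)(h_k\wedge h_l)^T.$$
Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$. By the Eckart–Young theorem, every $Y$ of rank at most one satisfies
$$\tau|a_1|\|a'\|\le\|\wedge^2X\|=\Big(\sum_{i<j}s_i^2s_j^2\Big)^{1/2}\le\|X\|\,\|X-Y\|.$$
Since $\|X\|\le d|a_1|$, we get $\|a'\|\le d\|X-Y\|/\tau$.

Taking $Y=0$ and using $|a_1|\le\|X\|+\sqrt d\|a'\|$ gives the first inequality in (2). Taking $Y=gg^T$ and $X=\Pi Y$ gives $\|gg^T-a_1h_1h_1^T\|\le(1+d^{3/2}/\tau)\|\Pi^\perp gg^T\|$, and (6) gives the second. Finally, if $H$ has full column rank, the matrix with columns $h_k\wedge h_l$ has smallest singular value at least $\sigma_{\min}(H)^2$. Hence $\tau\ge\sigma_{\min}(H)^4$. ∎

### Proof of Theorem 4.1

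*Part (a).* We start from the curvature inequality used in PCA (see [16]):
$$\Phi_\Sigma(H)-\Phi_\Sigma(G)=\operatorname{tr}\big((I-\Pi_G)\Sigma\big)\ge\sigma^2\eta(G)^2.\tag{7}$$
The operator $Z=\Pi_G-\Pi$ has rank at most $2d$, with $\operatorname{tr}Z\le0$ and $\operatorname{tr}Z^2\le2\eta(G)^2$. Its positive eigenvalues therefore sum to at most half its nuclear norm, and so to at most $\sqrt d\,\eta(G)$. Since $0\preceq\mathcal D\preceq\omega I$,
$$\Phi_{\Sigma+\mathcal D}(G)-\Phi_{\Sigma+\mathcal D}(H)\le\sqrt d\,\omega\,\eta(G)-\sigma^2\eta(G)^2.$$
This proves the first claim. The second follows because $M\to\Sigma+\mathcal D$ almost surely.

For $d=1$ we have $\sigma^2=\mathbb E\lambda_i^2$, and $\delta\le\sqrt2\eta$ by (6). Also $V[s,t]\le|h_1[s]h_1[t]|\,\mathbb E\lambda_i$, and $2|h_1[s]h_1[t]|\le1$ for $s\ne t$. This gives (3).

Part (b) rests on two deterministic lemmas, which are also used for Theorems 4.2 and 4.3.

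**Lemma A.1.** *If $H$ is $\kappa$-stable, then $\delta(G)\le C\eta(G)$ for all $G$.*

*Proof.* By (2), the vectors $\pm h_k$ are at distance at least $1/\kappa$ from one another. For $y\perp h_k$, apply (2) to the normalization of $h_k+ty$ and let $t\to0$. This gives
$$\|y\|\le\kappa\|T_ky\|,\qquad\text{where } T_ky=\Pi^\perp(h_ky^T+yh_k^T).\tag{8}$$

Since $\delta\le\sqrt{2d}$, we may assume that $\eta=\eta(G)$ is below a small constant. Then $\dim\mathcal V_G=d$. Hence $\operatorname{tr}\Pi^\perp\Pi_G=\eta^2$, and $\|\Pi^\perp X\|\le\eta\|X\|$ for $X\in\mathcal V_G$. After sign changes, each column of $G$ lies within $\kappa\eta$ of some $h_k$. It remains to show that two columns $g,g'$ cannot lie this close to the same $h_k$.

Suppose that they do. Let $x$ and $y$ be the normalizations of $g+g'$ and $g-g'$. These vectors are orthonormal, $xy^T+yx^T\in\mathcal V_G$, and $\|x-h_k\|\le2\kappa\eta$. The vector $y'=y-(y^Th_k)h_k$ then has $\|y'\|\ge1-2\kappa\eta$ and $\|T_ky'\|\le(\sqrt2+4\kappa)\eta$. For small $\eta$ this contradicts (8). ∎

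For self-adjoint $W$, define
$$\|W\|_\diamond=\sup_{\|x\|=\|y\|=1}|\langle xx^T,W(yy^T)\rangle|\le\|W\|_{\rm op}.$$
Spectral decomposition of $X,Y\in\mathbb S$ gives
$$|\langle X,WY\rangle|\le(\operatorname{rank}X\cdot\operatorname{rank}Y)^{1/2}\,\|W\|_\diamond\|X\|\|Y\|.\tag{9}$$
In particular, $|\Phi_W(G)|\le d^2\|W\|_\diamond$ for every $G$.

We next introduce coordinates near a $\kappa$-stable $H$. For $\xi=(\xi_1,\dots,\xi_d)$ with $\xi_k\perp h_k$, put $u_k=h_k+\xi_k$, and let $G(\xi)$ have columns $u_k/\|u_k\|$. Let $\Gamma(\xi)_{kl}=(u_k^Tu_l)^2$. By (2) and the separation of the $\pm h_k$, there is $r_0=r_0(d,\kappa)>0$ with two properties:

- If $\|\xi\|\le r_0$, then $\Gamma(\xi)\succeq I/(2\kappa^2)$ and $\|\xi\|/2\le\delta(G(\xi))\le\|\xi\|$.
- Every $G$ with $\delta(G)\le r_0/2$ equals such a $G(\xi)$, up to order and signs.

On this ball,
$$\Pi_{G(\xi)}=\sum_{k,l}(\Gamma(\xi)^{-1})_{kl}\;u_ku_k^T\otimes u_lu_l^T.$$
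The first three derivatives of $\Gamma(\xi)^{-1}$ are bounded by $C$, and directional derivatives of $u_ku_k^T$ have rank at most two. Hence $\|\Pi_{G(\xi)}-\Pi\|_{\rm op}\le C\|\xi\|$. By (9), the function $\phi_W(\xi)=\Phi_W(G(\xi))$ satisfies
$$\|\nabla^j\phi_W(\xi)\|_{\rm op}\le C\|W\|_\diamond,\qquad j=1,2,3.\tag{10}$$

Write $\gamma(W)=\nabla\phi_W(0)$, which is linear in $W$. Let $Q_1,\dots,Q_d$ be the basis of $\mathcal V_H$ dual to the $h_kh_k^T$, so that $\|Q_k\|\le\kappa$. Differentiating $\Pi_{G(\xi)}u_ku_k^T=u_ku_k^T$ at $0$ in the direction $\xi$ gives $\dot\Pi\,h_kh_k^T=T_k\xi_k$. Since $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$, it follows that
$$\langle\gamma(W),\xi\rangle=2\sum_k\langle T_k\xi_k,WQ_k\rangle.\tag{11}$$

**Lemma A.2.** *Let $H$ be $\kappa$-stable, and let $\kappa^{-2}S\,\Pi\preceq\Sigma\preceq S\,\Pi$ for some $S>0$. Put $J=-\nabla^2\phi_\Sigma(0)$.*

*(i) If $\|W\|_\diamond\le cS$, then $\Phi_{\Sigma+W}$ has a maximizer $G(\hat\xi)$ with $\|\hat\xi\|\le r_0$. It is unique up to order and signs, and*
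$$\|\hat\xi\|\le\frac{C\|\gamma(W)\|}S,\qquad \|\hat\xi-J^{-1}\gamma(W)\|\le\frac{C\|W\|_\diamond\|\gamma(W)\|}{S^2}.$$

*(ii) For arbitrary $W$, every maximizer $G$ satisfies $\|\gamma(W)\|\le C(S+\|W\|_\diamond)\,\delta(G)$.*

*Proof.* By (7) and Lemma A.1, $\Phi_\Sigma(H)-\Phi_\Sigma(G)\ge4c_1S\,\delta(G)^2$ for all $G$, with $c_1=c_1(d,\kappa)>0$. Hence $\gamma(\Sigma)=0$ and $J\succeq2c_1SI$. By (10), there is $r_1\le r_0$ such that, for small $c$,
$$\nabla^2\phi_{\Sigma+W}\preceq-c_1SI\qquad\text{on }\{\|\xi\|\le r_1\}.$$
If $\delta(G)\ge r_1/4$, then for small $c$,
$$\Phi_{\Sigma+W}(G)-\Phi_{\Sigma+W}(H)\le-c_1Sr_1^2/4+2d^2\|W\|_\diamond<0.$$
Thus the global maximum is attained in the interior of the ball. Strong concavity gives uniqueness and the first bound. Taylor expansion of $\nabla\phi_{\Sigma+W}(\hat\xi)=0$ gives
$$\|\gamma(W)-J\hat\xi\|\le C\|W\|_\diamond\|\hat\xi\|+CS\|\hat\xi\|^2.$$
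The second bound follows, since $\|\gamma(W)\|\le C\|W\|_\diamond$.

For (ii), if $\delta(G)\le r_0/4$, then $G$ corresponds to a critical point of $\phi_{\Sigma+W}$, and we apply (10) with $j=2$. Otherwise we apply (10) with $j=1$. ∎

*Part (b).* Apply Lemma A.2(i) with $\kappa=\sqrt2$, $S=\sigma^2$ and $W=\mathcal D$. Here $\phi_\Sigma(\xi)=\sigma^2(1+\|\xi\|^2)^{-2}$, so $J=4\sigma^2I$. Also
$$\langle gg^T,\mathcal D(gg^T)\rangle=2\sum_{s,t}V[s,t]g[s]^2g[t]^2-\sum_sV[s,s]g[s]^4,\tag{12}$$
which has gradient $4b$ at $g=h_1$. Therefore $J^{-1}\gamma(\mathcal D)=b^*$. Finally, $\|h'-h_1-\hat\xi\|\le\|\hat\xi\|^2\le C(\omega/\sigma^2)\|b^*\|$. ∎

### Proof of Theorem 4.2

Put
$$S=(n\rho)^2,\qquad\mu=N\rho,\qquad\chi=\frac{\log N}\mu,\qquad K=\mu+\ell,\qquad\beta=\frac K{mS}.$$
Lemma A.2 applies with this $S$. By (5), $\rho\le S$ and $\mu/(mS)\le\epsilon\le2$.

Let $E_i=A_i-P_i$ and $W=M-\Sigma$. Let $\Delta$ be the largest of all the degrees $\sum_tA_i[s,t]$ and all the multiplicities $\sum_iA_i[s,t]$. The first lemma below controls $\|W\|_\diamond$, and the second controls $\gamma(W)$.

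**Lemma A.3.** *On an event $\Omega$ of probability at least $1-N^{-2}$, we have $\Delta\le CK$ and $\|W\|_\diamond\le C(\sqrt\beta+\beta)S$.*

The argument is a variant of the dyadic method of Kahn and Szemerédi [17] and Feige and Ofek [18]. See [10], [11], [12] for closely related bounds.

*Proof.* There are at most $N^2$ degrees and multiplicities, each with mean at most $\mu$. By the Chernoff bound, each exceeds $k\ge\mu$ with probability at most $(e\mu/k)^k$. Now $K/\mu=1+\chi/\log(e+\chi)\ge c\sqrt{e+\chi}$. For $k=CK$ with $C$ large, the probability is therefore at most $(e+\chi)^{-C\ell/2}=N^{-C/2}$. So $\Delta\le CK$ except with probability $N^{-2}/2$.

It suffices to prove
$$\sum_i(y^TE_iy)^2\le CK\quad\text{for all unit }y.\tag{13}$$
Indeed, $mW=\sum_i(P_i\otimes E_i+E_i\otimes P_i+E_i\otimes E_i)$ and $\|P_i\|^2\le S$, so the claim then follows from the Cauchy–Schwarz inequality.

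Split the array $(A_i[s,t])$ into its parts with $s\le t$ and with $s>t$. Pad each part with zeros to an $N\times N\times N$ array $(Z_{ist})$. Its entries are independent Bernoulli variables with means $p_{ist}\le\rho$, and its sums along axis-parallel lines are at most $\Delta$. For (13), we must show that
$$T(x,y,z)=\sum_{i,s,t}(Z_{ist}-p_{ist})x_iy_sz_t\le C\sqrt K$$
for all unit vectors $x,y,z$.

Let $j_*$ be the least integer with $4^{j_*}\ge4N$. Let $\mathcal N$ be the set of vectors of norm at most one with entries in $\{0\}\cup\{\pm2^{-j}:0\le j\le j_*\}$. Rounding toward zero moves a unit vector into $\mathcal N$ by a distance of at most $2^{-1/2}$. Treating one argument at a time, we get $\sup T\le(1-2^{-1/2})^{-3}\max_{\mathcal N^3}T$.

Fix $x,y,z\in\mathcal N$. Let $n_j$ count the entries of modulus $2^{-j}$ in the three vectors together, so that $\sum_j4^{-j}n_j\le3$. Divide the triples with $x_iy_sz_t\ne0$ into three classes, according to which of $|x_i|,|y_s|,|z_t|$ is smallest. Break ties in a fixed order. The classes are handled alike, so consider the one where $|z_t|$ is smallest.

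The triples with $|x_iy_s|>\sqrt K|z_t|$ contribute at most
$$K^{-1/2}\sum_{i,s}x_i^2y_s^2\sum_t(Z_{ist}+p_{ist})\le\frac{\Delta+\mu}{\sqrt K}\le C\sqrt K.$$

Among the remaining triples, those with $|z_t|=2^{-j}$ contribute $\sqrt K\,4^{-j}Y_j$, where
$$Y_j=\sum f_{ist}(Z_{ist}-p_{ist}),\qquad f_{ist}=4^jx_iy_sz_t/\sqrt K.$$
Here $|f_{ist}|\le1$ and $\sum f_{ist}^2\le4^jn_j/K$. Put $L_j=16N4^{-j}>1$ and $\theta_j=1+\log L_j$. We have $\rho\le K/N$, and $e^{\theta f}-1-\theta f\le f^2e^\theta$ for $|f|\le1$ and $\theta>0$. Therefore
$$\log\mathbb Ee^{\theta_jY_j}\le\rho e^{\theta_j}\sum f_{ist}^2\le16e\,n_j.$$

Since $|z_t|$ is the smallest factor, $Y_j$ depends only on the truncation of $(x,y,z)$ to its entries of modulus at least $2^{-j}$. Give this truncation the weight
$$w=\prod_{k\le j}\big(2^{k-j}L_j^{-2}\big)^{n_k}.$$
The weights of all truncations sum to at most $(1+4L_j^{-2})^{3N}\le\exp(12NL_j^{-2})$. By Markov's inequality and a union bound, except with probability $N^{-6}$, all truncations satisfy
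$$\theta_jY_j\le16e\,n_j+\log(1/w)+12NL_j^{-2}+6\log N.$$
Since $\log N\le(1+2j)\theta_j$, this gives
$$Y_j\le16e\,n_j+\sum_{k\le j}(2+j-k)n_k+12NL_j^{-2}+6(1+2j).$$

Multiply by $4^{-j}$ and sum over $j$. Each of the four sums is bounded by an absolute constant, because $\sum_k4^{-k}n_k\le3$ and $4^{-j}NL_j^{-2}=1/(16L_j)$. There are two arrays and at most $2N$ values of $j$, so the exceptional probability is at most $4N^{-5}\le N^{-2}/2$. This proves (13). ∎

Write $W=U+R_0$, where $R_0$ is the diagonal part of $W$ in the edge basis. For every element $B$ of that basis,
$$\|\Pi B\|^2\le\kappa^2\langle B,\Sigma B\rangle/S\le2\kappa^2/n^2.\tag{14}$$

**Lemma A.4.** *We have $\mathbb EU=0$, $\mathbb ER_0=\mathcal D$, and*
$$\mathbb E\|\gamma(U)\|^2+\mathbb E\|\Pi U\Pi\|_{\rm op}^2+\mathbb E\|\gamma(R_0-\mathcal D)\|^2\le\frac{CS^2}{mn\rho}.$$

*Proof.* Fix unit $X,Y\in\mathbb S$, with coordinates $X_B,Y_B$ in the edge basis. Let $p_B$ and $\varepsilon_B$ be the coordinates of $P_i$ and $E_i$. The $\varepsilon_B$ are independent and centered, with variances at most $2\rho$. Graph $i$ contributes to $m\langle X,UY\rangle$ the centered variable
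$$\sum_{B\ne B'}X_BY_{B'}(p_B\varepsilon_{B'}+\varepsilon_Bp_{B'}+\varepsilon_B\varepsilon_{B'}).$$
In its linear part, the coefficient of $\varepsilon_B$ has modulus at most $(|X_B|+|Y_B|)\sqrt S$. So that part has variance at most $8\rho S$. The quadratic part is uncorrelated with it and has variance at most $8\rho^2\le8\rho S$. Hence $\mathbb E\langle X,UY\rangle^2\le16\rho S/m$.

Next, $\langle A_i,B\rangle^2$ has variance at most $4\rho$. If $Y\in\mathcal V_H$, then (14) and (5) give
$$\operatorname{Var}\langle X,R_0Y\rangle\le\frac{4\rho}m\max_BY_B^2\le\frac{8\kappa^2\rho}{mn^2}\le\frac{8\kappa^2\rho S}m.$$
Sum these bounds over the $d(n-1)$ coordinates of $\gamma$ given by (11), and over the $d^2$ entries of $\Pi U\Pi$. The total is at most $Cn\rho S/m=CS^2/(mn\rho)$. ∎

*Part (a).* The risk bound is trivial if $\epsilon>c$. Otherwise $\beta\le\epsilon+\ell/(mS)$ is small, so Lemma A.2(i) applies on $\Omega$. There $\hat H$ exists, is unique, and satisfies $\delta(\hat H)\le C\|\gamma(W)\|/S$. By (10), $\|\gamma(\mathcal D)\|\le C\rho=CS/(n^2\rho)$. Lemma A.4 now gives
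$$\mathbb E\,\delta(\hat H)^2\le C\epsilon^2+2dN^{-2}\le C\epsilon^2.$$

Let $\hat Q_k$ be the dual basis for $\hat H$. Then
$$\hat\lambda_i[k]-\lambda_i[k]=\langle E_i,Q_k\rangle+\langle A_i,\hat Q_k-Q_k\rangle.$$
The first term has second moment at most $2\kappa^2\rho$. On $\Omega$ we have $\|\hat Q_k-Q_k\|\le C\delta(\hat H)$ and $\|M\|_\diamond\le CS$. By (9), the square of the second term averages over $i$ to at most $CS\delta(\hat H)^2$. Finally, $S\epsilon^2\le2\rho(1+n/m)$.

*Part (b).* The constants denoted by $C$ and $C_1$ below do not depend on the small constant $c$ in the statement. The hypothesis gives $1/N\le\mu\le2c\ell\le2c\log N$. By taking $c$ small, we may assume that $\chi\ge1$ and that $N$ is as large as we wish.

We first bound $\Delta$ from below. Group the triples $(i,s,t)$ with $s\le t$ according to $(i,s)$ if $n\ge m$, and according to $(s,t)$ otherwise. Put $\nu=\max(m,n)$ and $L=mn^2/\nu$. There are at most $L$ groups, each of size at most $\nu$. Also $L\ge N/(2\log N)$, because either $L\ge n\ge N/2$, or $L=n^2\ge1/\rho=N/\mu$.

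Call a triple *good* if $P_i[s,t]\ge\rho/(2\kappa)$. Since $\sum_i\|P_i\|^2\ge mS/\kappa^2$, there are at least $3mn^2/(8\kappa^2)$ good triples. With $\alpha=1/(6\kappa^2)$, it follows that at least $\alpha L$ groups contain at least $\alpha\nu$ good triples each.

Let $1\le k\le\log N$ be an integer. The good triples of such a group can be split into $k$ parts, each of size at least $\alpha\nu/(2k)$. Each part contains an edge with probability at least
$$1-\exp\big(-\alpha/(8\kappa\chi)\big)\ge(e+\chi)^{-C_1},$$
where $C_1=C_1(\kappa)\ge1$.

Take $k=\lfloor\ell/(2C_1)\rfloor$. If $k\ge1$, each of these groups independently contains at least $k$ edges with probability at least $N^{-1/2}$. Hence $\mathbb P(\Delta<k)\le\exp(-\alpha LN^{-1/2})$. Moreover, $mn^2\rho\ge\nu$ gives $\mathbb P(\Delta=0)\le\exp(-\alpha\nu/\kappa)$. So with probability at least $0.97$,
$$\Delta\ge\max(1,k)\ge\ell/(4C_1).$$

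Next, some unit vector $g$ has $\sum_i(g^TA_ig)^2\ge\Delta$. If $\Delta$ is a degree in graph $i$, then $\|A_i\|_{\rm op}^2\ge\Delta$, and we take a leading eigenvector. If $\Delta$ is the multiplicity of $(s,t)$, we take the normalization of $\mathbf e_s+\mathbf e_t$. Therefore $m\sup\Phi_M\ge\ell/(4C_1)$.

On the other hand, $\mathbb E\Phi_M(H)\le S+2d\rho\le(1+2d)S$. So $\Phi_M(H)\le CS$ with probability at least $0.97$. On $\Omega$ we have $\|M\|_\diamond\le C(1+\beta)S\le C\ell/m$. By (10), every $G$ with $\delta(G)\le c$ then satisfies
$$m\Phi_M(G)\le CmS+C\ell\,\delta(G)\le Cc\ell.$$
This is less than $\ell/(8C_1)$ for small $c$. The three events hold together with probability at least $0.9$.

*Part (c).* Let $q=\lfloor n/(2d)\rfloor\ge10$ and $p=\rho/4$. Choose $d$ disjoint blocks of vertices, each consisting of $q$ pairs. For $0<\vartheta\le1/5$, let $u,v\in[3/5,4/5]$ satisfy $u^2+v^2=1$ and $u-v=\vartheta$. Let $h_k$ be supported on block $k$, with entries $u/\sqrt q$ and $v/\sqrt q$ on each pair. Set $P_i=qp\,h_kh_k^T$, where $k\equiv i\pmod d$.

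The components are orthonormal, and each is used by a fraction at least $1/(2d)$ of the graphs. Since $q\ge n/(4d)$, we have $\Sigma\succeq S\,\Pi/(512d^3)$. So the model lies in $\mathcal M$.

For the first claim, take $\vartheta=(mn\rho)^{-1/2}/5$. Consider the $2^q$ models obtained by exchanging the entries of $h_1$ within pairs. One exchange alters at most $4qm$ Bernoulli means, each by at most $2p\vartheta$, and the corresponding variances are at least $p/4$. The Kullback–Leibler divergence between neighboring models is thus at most $64qmp\vartheta^2\le8/25$. By Pinsker's inequality, their total variation distance is at most $1/2$. By Assouad's lemma, any guess of the $q$ orientations makes at least $q/4$ errors in expectation under one of the models.

Two models that differ in $r$ pairs are at squared distance $2r\vartheta^2/q$, even after minimizing over signed permutations. Replacing $\tilde H$ with the nearest of the $2^q$ candidates at most doubles its error. Hence
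$$\sup_{\mathcal M}\mathbb E\,\delta(\tilde H)^2\ge\vartheta^2/8=\frac1{200\,mn\rho}.$$

For the second claim, take $u=4/5$ and $v=3/5$. Let $\xi_1$ be supported on block 1, equal to $v/\sqrt q$ where $h_1=u/\sqrt q$, and to $-u/\sqrt q$ where $h_1=v/\sqrt q$. Let $\xi_k=0$ for $k>1$. The components stay orthogonal along the unit direction $\xi$, so (12) gives $\langle\gamma(\mathcal D),\xi\rangle=4b^T\xi_1$, with $b$ as in (4).

Put $f(x)=x(1-x)$, and let $\pi_1\ge1/(2d)$ be the fraction of graphs that use $h_1$. Then
$$\frac{b^T\xi_1}{\pi_1uv}=2u^2\big[f(pu^2)-f(puv)\big]+2v^2\big[f(puv)-f(pv^2)\big]-\frac{u^2f(pu^2)-v^2f(pv^2)}q.$$
Since $f'\ge1/2$ on $[0,1/4]$, the right side is at least $p\,[(u-v)(u^3+v^3)-1/q]\ge0.04p$. Thus $\|\gamma(\mathcal D)\|\ge c\rho$.

Suppose that $(n^2\rho)^{-2}\ge C_2/(mn\rho)$, with $C_2$ a large constant. By Lemma A.4 and Chebyshev's inequality, $\|\gamma(W)\|\ge c\rho/2$ with probability at least $3/4$. On $\Omega$ we have $\|W\|_\diamond\le CS$, because $\beta\le3$. By Lemma A.2(ii), with probability at least $1/2$,
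$$\delta(\hat H)\ge\frac{c\rho}S=\frac c{n^2\rho}.$$
This inequality also holds when no maximizer exists, and it proves the claim in the present case. If instead $(n^2\rho)^{-2}<C_2/(mn\rho)$, then $\epsilon^2\le C/(mn\rho)$ and the first claim suffices. ∎

### Proof of Theorem 4.3

The bound is trivial when $mn\rho$ is below a constant. We may therefore assume that $\beta$ and $1/n$ are as small as we wish. We work on $\Omega$.

By construction, $M_j=\Sigma+U+R_j$ with $R_j$ diagonal. Put
$$a_j=\|R_j\|_{\rm op},\qquad\delta_j=\delta(\hat H_j),\qquad\zeta=\|\gamma(U)\|+\|\Pi U\Pi\|_{\rm op}.$$
Lemma A.3 gives $a_0\le2\max(\Delta/m,\rho^2)\le C\beta S$. Hence $\|U\|_\diamond\le C\sqrt\beta\,S$, and $\zeta\le C\sqrt\beta\,S$ by (9) and (10).

We show by induction that $M_j$ is defined and that
$$a_j\le\zeta+2^{-j}a_0.\tag{15}$$
This is clear for $j=0$. Given (15), we have $\|U+R_j\|_\diamond\le C\sqrt\beta\,S$. By Lemma A.2(i), $\hat H_j$ exists and
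$$\delta_j\le C(\zeta+a_j)/S\le C\sqrt\beta.\tag{16}$$

For an element $B$ of the edge basis, put $X=\Pi B$ and $X_j=\Pi_jB$. Both matrices have rank at most $d$. Also $\|X\|\le C/n$ by (14), and $\|X_j-X\|\le C\delta_j$. The diagonal entry of $R_{j+1}$ at $B$ is
$$\langle X_j,M_jX_j\rangle-\langle X,\Sigma X\rangle=\langle X_j-X,M_j(X_j+X)\rangle+\langle X,(U+R_j)X\rangle.$$
Using (9), $\|M_j\|_\diamond\le2S$ and (16), we obtain
$$a_{j+1}\le CS\delta_j\Big(\delta_j+\frac1n\Big)+\frac{C(\zeta+a_j)}{n^2}\le C\Big(\sqrt\beta+\frac1n\Big)(\zeta+a_j)\le\frac{\zeta+a_j}2.$$
The constants do not depend on $j$, so this completes the induction.

For $j\ge\log_2N$, (15) and (16) give $\delta_j\le C(\zeta/S+1/N)$ on $\Omega$. Lemma A.4 and $\mathbb P(\Omega^c)\le N^{-2}\le1/(mn\rho)$ finish the proof. ∎
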